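# Removing the Error Floor of Byzantine-robust Asynchronous Federated Learning via Client Reweighting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma, Yang and Jiao bound the iteration complexity of their Byzantine-robust asynchronous algorithm by $O(1/\Upsilon^2)$, where $\Upsilon$ is the target squared gradient norm. Faster robust methods are known, but on heterogeneous data their guarantees stop at an error floor. We show that this floor can be exchanged for a small change in the weights of the normal clients. For smooth nonnegative losses, staleness $\varkappa$ and $B$ Byzantine clients, our algorithm stops after $O(\varkappa/\Upsilon)$ iterations. With probability $1-\delta$, its output is $\Upsilon$-stationary for a weighted sum of the normal losses alone, in which all but $O(kB/\delta)$ weights lie in $[1/3,5/3]$. Here $k$ bounds the rank of the covariance of the normal gradients, and can always be taken to be the dimension. The heterogeneity may be arbitrarily large and $\Upsilon$ arbitrarily small. When the rank exceeds $k$, the remaining floor depends on the $(k+1)$-th covariance eigenvalue instead of the first. Lower bounds show that the iteration count, the amount of reweighting and the remaining floor have the optimal order.

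**Index Terms:** Federated learning, Byzantine robustness, asynchronous optimization, iteration complexity.

## I. Introduction

Federated learning lets the base stations of a cellular network train a common traffic predictor without pooling their records. The stations hold different data and respond at different speeds, and some may be compromised. Ma, Yang and Jiao [1] address these difficulties with a primal-dual algorithm, BAFDP. Their main theorem states that it reaches an $\Upsilon$-stationary point in $T(\Upsilon)=O(1/\Upsilon^2)$ iterations. The constant grows with the number of clients and with the delay, and the analysis assumes that the iterates stay bounded.

That theorem allows every $\Upsilon>0$ and makes no assumption on data heterogeneity. However, its bound has no term for the Byzantine clients. Under attack, no bound polynomial in $1/\Upsilon$ and the number of clients can hold for the uniform average of the normal losses (Proposition 1).

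Analyses that account for attacks therefore contain an error floor. Let $\alpha$ be the ratio of Byzantine to normal clients. With exact gradients, the best synchronous methods reach squared gradient norm $\Upsilon+O(\alpha\zeta^2)$ in $O(1/\Upsilon)$ iterations, where $\zeta^2$ is the variance of the normal gradients [2]–[4]. Spectral methods replace $\zeta^2$ by the largest covariance eigenvalue $\lambda_1$ [5], [6]. Such a bound says nothing about the direction of the error. It permits an attacker to move the model in a direction that every normal client opposes.

Su and Vaidya [7] proposed a guarantee that excludes this: the output should optimize some nearly uniform combination of the normal losses. They achieved it for convex losses of one variable. We achieve its stationary-point analogue for nonconvex losses in any dimension, asynchronously and at the optimal rate. Our contributions are as follows.

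- **Iteration complexity.** Our algorithm stops within $18(2\varkappa+1)L\Delta/\Upsilon$ iterations, where $L$ is the smoothness constant and $\Delta$ the initial loss. The bound holds under every attack, is independent of the number of clients, and needs no assumption on the iterates.
- **Error floor.** For any chosen $k$, a reweighting of size $O((k+1)B/\delta)$ lowers the floor to $O(\alpha\lambda_{k+1})$, which vanishes when the covariance has rank at most $k$ (Theorem 1). The case $k=0$ recovers the known floor for the uniform average. If no small group dominates any direction, a variant removes the floor at full rank with a constant Byzantine fraction (Theorem 2).
- **Optimality.** Neither the size of the reweighting nor the remaining floor in Theorem 1 can be improved in order (Theorem 3).

Section II reviews earlier work and Section III formulates the problem. Section IV presents the method and its analysis, Section V gives lower bounds, and Section VI concludes. The longer proofs are in the appendices.

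## II. Related Work

### A. Byzantine Robustness

Karimireddy *et al.* [2] proved that a floor of order $\alpha\zeta^2$ is unavoidable for the uniform average. Allouah *et al.* [3] and Rammal *et al.* [4] attain it with an $O(1/T)$ optimization error. Recent work gives tight floors under more general dissimilarity conditions [8] and under user-level privacy [9]. The floor disappears when the losses are redundant, for example when all large groups of normal clients share their minimizers [10]. We assume no such agreement.

### B. Asynchronous Learning

Dahan and Levy [11] treat convex problems, and Otsuka *et al.* [12] treat nonconvex problems under flooding attacks. Both assume a common data distribution. SecureAFL [13] allows heterogeneous data, and heterogeneity enters its error bound.

### C. Reweighted Objectives

The closest guarantee to ours is that of Su and Vaidya [7]. With $M$ normal agents, scalar convex losses and synchronous peer-to-peer communication, they keep $M-B$ weights bounded away from zero, which is optimal. We know of no extension to nonconvex losses of several variables with a polynomial iteration bound. The product of the dimension and $B$ also governs Byzantine vector consensus [14].

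### D. Filtering

Our outer structure comes from Sever [6], which finds a stationary point, removes clients with outlying gradients, and repeats. Stored stale gradients are used in the incremental aggregated gradient method [15]. Alistarh *et al.* [16] test clients through running sums of inner products. Our scores are leverage scores, computed before and after a rescaling of the kind introduced by Maronna [17] and Lewis [18]. The new step is to show that low-scoring Byzantine gradients can be absorbed into the weights of the normal clients.

## III. Problem Formulation

A server communicates with $R=M+B$ clients. An unknown set $\mathcal H$ of $M$ clients is normal. The remaining set $\mathcal B$ is Byzantine: its members see the whole execution so far, collude, and send arbitrary messages. We assume $1\le B\le M$ and put $\alpha=B/M$. Normal client $i$ has a loss $f_i:\mathbb R^d\to\mathbb R$. With $z^0$ the initial model, define
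$$F=\frac1M\sum_{i\in\mathcal H}f_i,\qquad \Delta=F(z^0).$$

### A. Local Objectives

**Assumption 1 (Smoothness).** Each normal $f_i$ is nonnegative and has an $L$-Lipschitz gradient.

In [1], client $i$ contributes $\hat{\mathcal L}_i(\omega_i)+(\eta_i+c_3/\epsilon_i)G(\omega_i)$, subject to $\omega_i=z$ and $\epsilon_i\le a$. Here $\hat{\mathcal L}_i$ is the empirical loss, $G\ge0$ is a Lipschitz modulus, and $\epsilon_i$ is the privacy level. The choice $\epsilon_i=a$ is always optimal, so that problem has our form with
$$f_i=\hat{\mathcal L}_i+(\eta_i+c_3/a)G.$$

The notions of stationarity also agree. Set $\omega_i=z$ and $\epsilon_i=a$, and give these two constraints the multipliers $\nabla f_i(z)$ and $c_3G(z)/a^2$. With $\operatorname{sign}(0)=0$, every block of the Lagrangian gradient in [1] vanishes except the $z$-block, which is $\nabla F(z)$. The same holds for weighted sums. If the losses are formed from data perturbed once, our algorithm inherits the privacy of that perturbation by post-processing.

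### B. Asynchronous Communication

In each iteration some clients report gradients, and the server updates the model once. It stores the latest vector $g_i$ received from each client.

**Assumption 2 (Staleness).** There is a known $\varkappa\ge1$ such that, in iteration $t$, each normal client has $g_i=\nabla f_i(z^{t'})$ for some $t'$ with $\max\{0,t-\varkappa\}\le t'\le t$.

The schedule is otherwise adversarial. Before iteration $0$, the normal clients report $f_i(z^0)$ and $\nabla f_i(z^0)$. Missing reports and negative loss values are replaced by zero.

### C. The Obstacle to Uniform Weights

**Proposition 1.** Let $d\ge R$ and $\Upsilon=1/(4M^2)$. For every algorithm and every $T$, there is an instance with $L=1$ and $\Delta=1/2$ on which the first $T$ iterates contain a point with $\|\nabla F\|^2\le\Upsilon$ with probability at most $T/\binom RB$.

*Proof.* Take $z^0=0$. Give every client the loss $\frac12\|z-e_i\|^2$, and let the Byzantine clients follow the protocol. The iterates then do not depend on $\mathcal H$. We have $\nabla F(z)=z-\frac1M\sum_{i\in\mathcal H}e_i$, and the minimizers for different sets $\mathcal H$ are at least $\sqrt2/M$ apart. Each iterate is therefore $\Upsilon$-stationary for at most one $\mathcal H$. Average over $\mathcal H$. ∎

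## IV. Method

### A. Uncertainty Set

We let the client weights range over a $\chi^2$-type ball around the uniform weights.

**Definition 1 (Reweighted stationarity).** For $m\ge0$, let
$$\mathcal W_m=\Big\{w\in[0,2]^{\mathcal H}:\sum_{i\in\mathcal H}(w_i-1)^2\le m\Big\},\qquad \Gamma_m(z)=\min_{w\in\mathcal W_m}\Big\|\frac1M\sum_{i\in\mathcal H}w_i\nabla f_i(z)\Big\|.$$
The iteration complexity is $T_m(\Upsilon)=\min\{t:\Gamma_m(z^t)^2\le\Upsilon\}$.

Byzantine clients receive no weight. Omitting one normal client uses one unit of the budget $m$, and $\Gamma_0=\|\nabla F\|$. As in [7], the weights may depend on the output and on $\mathcal H$, and the server need not know them.

Let $\lambda_1(z)\ge\lambda_2(z)\ge\cdots$ be the eigenvalues of
$$\Sigma(z)=\frac1M\sum_{i\in\mathcal H}(\nabla f_i(z)-\nabla F(z))(\nabla f_i(z)-\nabla F(z))^\top,$$
with $\lambda_j=0$ for $j>d$. The usual heterogeneity measure is $\zeta^2(z)=\operatorname{tr}\Sigma(z)$.

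**Proposition 2.** If $m\le M/4$, then $\|\nabla F(z)\|\le2\Gamma_m(z)+2\sqrt{m\lambda_1(z)/M}$.

*Proof.* For $w\in\mathcal W_m$, the mean weight $\bar w$ satisfies $|\bar w-1|\le\sqrt{m/M}\le1/2$. Moreover,
$$\frac1M\sum_i w_i\nabla f_i=\bar w\nabla F+\frac1M\sum_i(w_i-1)(\nabla f_i-\nabla F).$$
By Cauchy–Schwarz, the last term has norm at most $\sqrt{m\lambda_1/M}$. ∎

The converse fails. If all normal gradients have the same component $a_0$ along some unit vector, then $\Gamma_m\ge|a_0|/2$, however large $\lambda_1$ is.

### B. RAFL Algorithm

We call the method *reweighted asynchronous federated learning* (RAFL).

**Setting 1.** Given $\Upsilon>0$, an integer $k\ge0$ and $\delta\in(0,1]$, put
$$\xi=\frac{\sqrt\Upsilon}{3},\qquad h=\frac{\xi}{(2\varkappa+1)L},\qquad r=k+2,\qquad J=\Big\lceil\frac{8B}{\delta}\Big\rceil,\qquad c=\frac1{2\sqrt B}.$$

Each client has a *ledger* $\ell_i$, initially its reported loss, and a *suspicion* $s_i$, initially zero. The retained set $\mathcal A$ initially consists of the $M$ clients with the smallest ledgers. Write $\bar g=\frac1M\sum_{i\in\mathcal A}g_i$.

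*Step 1 (Descent).* Propose the move $u=-h\bar g/\|\bar g\|$ and the ledgers
$$\ell_i'=\ell_i+\langle g_i,u\rangle+h\xi/2,\qquad i\in\mathcal A.$$
If some $\ell_i'$ are negative, remove those clients from $\mathcal A$ and reject the proposal. Otherwise accept it, setting $z^{t+1}=z^t+u$ and $\ell_i=\ell_i'$.

*Step 2 (Scoring).* Let $C=\sum_{i\in\mathcal A}g_ig_i^\top$ have eigenvalues $\Lambda_1\ge\Lambda_2\ge\cdots$. Let $V$ be the span of its top $\min\{r,\operatorname{rank}C\}$ eigenvectors, and let $P$ be the orthogonal projection onto $V$. With the inverse taken on $V$, put
$$\tau_i=\|C^{-1/2}Pg_i\|^2.$$
Let $H$ be the Huber function: $H(s)=s^2/2$ for $s\le c$, and $H(s)=cs-c^2/2$ otherwise. Over positive definite operators $X$ on $V$, minimize the convex function
$$\Phi(X)=\sum_{i\in\mathcal A}H(\|XPg_i\|)-\ln\det X.\tag{1}$$
At a minimizer, set
$$y_i=XPg_i,\qquad x_i=\min\{1,c/\|y_i\|\},\qquad \sigma_i=x_i\|y_i\|^2,$$
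with $x_i=1$ if $y_i=0$. The score of client $i$ is $p_i=\max\{\tau_i,\sigma_i\}$. If $C=0$, all scores are zero.

*Step 3 (Removal).* Add $p_i$ to $s_i$ for each $i\in\mathcal A$. Remove from $\mathcal A$ every client with $s_i\ge1$.

> **Algorithm 1 (RAFL).** In iteration $t=0,1,\dots$, store the newly arrived gradients. Then repeat the following until a move is accepted.
>
> 1. Recompute $\bar g$.
> 2. If $\|\bar g\|>\xi$, perform Step 1.
> 3. Otherwise append $z^t$ to a list of *checkpoints*, with repetitions allowed, and perform Steps 2 and 3. If the list has $J$ entries, stop and return a uniformly random entry $\hat z$.

Only the final selection is random. Rejections and checkpoints need no communication. The server solves (1) just $J$ times, each time over matrices of order at most $k+2$.

### C. Convergence Analysis

**Theorem 1 (Iteration Complexity).** Under Assumptions 1 and 2 and Setting 1, for every attack and schedule, RAFL stops at an iteration
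$$t\le\frac{18(2\varkappa+1)L\Delta}{\Upsilon}.\tag{2}$$
Put $m=18(k+2)B/\delta$. With fewer than $8B$ exceptions, every checkpoint $z$ satisfies
$$\Gamma_m(z)\le\sqrt\Upsilon+2\sqrt{\alpha\lambda_{k+1}(z)}.\tag{3}$$
The weights can be chosen so that at most $m$ are zero and the rest lie in $[1/3,5/3]$. In particular, some checkpoint always satisfies (3), and $\hat z$ satisfies it with probability at least $1-\delta$.

The proof, in Appendix A, has four steps. Lemma 1 uses the ledgers to bound the number of moves. Lemma 2 bounds the total score at a checkpoint. Lemma 3 constructs the weights whenever the Byzantine clients receive a small total score. Finally, they can receive a large score only a limited number of times before all of them are removed.

The theorem is informative when $m$ is small compared with $M$. It has three consequences.

1. *No floor.* Suppose $\operatorname{rank}\Sigma(z)\le k$ for all $z$, which always holds for $k=d$. With $\delta=1$ and $m=18(k+2)B$, we obtain $T_m(\Upsilon)=O(\varkappa L\Delta/\Upsilon)$ deterministically, for every $\Upsilon>0$.
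2. *Any dimension.* Since $\lambda_{k+1}\le\zeta^2/(k+1)$, inequality (3) gives $\Gamma_m^2\le2\Upsilon+8\alpha\zeta^2/(k+1)$.
3. *Uniform weights.* For $k=0$ and $m\le M/4$, Proposition 2 gives $\|\nabla F(\hat z)\|^2=O(\Upsilon+\alpha\lambda_1(\hat z)/\delta)$ with probability $1-\delta$. This is the floor of [5], [6], obtained asynchronously and with heterogeneity measured only at the output.

The factor $k$ is needed because different small groups can dominate different directions. When this does not happen, the rank is irrelevant.

**Assumption 3 (No dominant minority).** There is a known $\gamma\le1/8$ such that, for all $z,v\in\mathbb R^d$ and all $U\subseteq\mathcal H$ with $|U|\le3B$,
$$\sum_{i\in U}|\langle\nabla f_i(z),v\rangle|\le\gamma\sum_{i\in\mathcal H}|\langle\nabla f_i(z),v\rangle|.$$

This condition restricts the shape of the set of gradients and leaves its scale free. For example, suppose the root mean square of the numbers $|\langle\nabla f_i(z),v\rangle|$ is always at most $\kappa$ times their mean. By Cauchy–Schwarz, the assumption then holds with $\gamma=\kappa\sqrt{3\alpha}$ whenever $\alpha\le1/(192\kappa^2)$.

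For this case we drop the limit $J$ and replace Step 2.

*Step 2′.* Search for a unit vector $v$ and a set $U\subseteq\mathcal A$ with $|U|\le B$ such that the numbers $a_i=|\langle g_i,v\rangle|$ satisfy
$$\sum_{i\in U}a_i>3\gamma\sum_{i\in\mathcal A}a_i+2M\xi.\tag{4}$$
If there is no such pair, stop and return $\hat z=z^t$. Otherwise set $p_i=a_i/\sum_{j\in U}a_j$ on $U$, and $p_i=0$ elsewhere.

**Theorem 2.** Under Assumptions 1–3, this deterministic variant stops within the bound (2). Its output satisfies $\Gamma_m(\hat z)\le2\sqrt\Upsilon$ with $m=3B+25\gamma^2M$. At most $3B$ of the weights are zero, and the rest lie in $[1-5\gamma,1+5\gamma]$.

The proof is in Appendix B. The search in Step 2′ uses no communication, but we do not claim that it takes polynomial time.

## V. Lower Bounds

### A. Reweighting and Error Floor

The next theorem applies to every randomized algorithm with a single output, whatever its messages or number of iterations.

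**Theorem 3.** Let $K$ and $q$ be positive integers.

(a) Suppose $4\le K\le d$, $KB\le M$ and $m\le KB/16$. For every algorithm there is an instance with strongly convex quadratic losses and $\lambda_1\le\alpha$ everywhere, such that
$$\Pr[\Gamma_m(\hat z)>\alpha/200]\ge1/2.$$

(b) Suppose $q\ge8$, $K\le d-1$, $qKB\le M$ and $m\le qKB/16$. For every algorithm there is an instance satisfying Assumption 1, with $\lambda_2\le\alpha$ everywhere, such that
$$\Pr[\Gamma_m(\hat z)>\alpha/200]\ge1/(48q).$$

The proof is in Appendix C.

In part (a), $\alpha\ge\sqrt{\alpha\lambda_{k+1}}$ for every $k$. Taking $K=\lceil16m/B\rceil$ shows that, for $\delta<1/2$ and sufficiently large $d$ and $M$, the last term of (3) is necessary up to a constant.

In part (b), let $d\ge2$, $M\ge8B$ and $\delta\le1/400$, and choose
$$q=\min\{\lfloor1/(49\delta)\rfloor,\lfloor M/B\rfloor\},\qquad K=\min\{d-1,\lfloor M/(qB)\rfloor\}.$$
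Removing the floor with probability $1-\delta$ then requires
$$m=\Omega\big(\min\{M,\,dB/\delta\}\big).$$
This matches Theorem 1 with $k=d$, jointly in $d$, $B$ and $\delta$. It also shows that the random final selection cannot be avoided in general.

### B. Number of Iterations

Carmon *et al.* [19] construct an $L$-smooth $f$ on $\mathbb R^n$, with $n=\Omega(L\Delta/\Upsilon)$ for small $\Upsilon$ and $f(0)-\inf f\le\Delta$, that has two properties. If $z$ is supported on the first $j$ coordinates, then $\nabla f(z)$ is supported on the first $j+1$. Also, $\|\nabla f(z)\|>2\sqrt\Upsilon$ whenever $z_n=0$.

Give $f-\inf f$ to every client and delay all later replies by $\varkappa$ iterations. Then $\Sigma=0$, and $\Gamma_m\ge\|\nabla f\|/2$ for $m\le M/4$. A method that starts at $0$ and stays in the span of the received gradients gains at most one coordinate per $\varkappa$ iterations. Hence (2) has the optimal order among such methods.

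## VI. Conclusion

We have replaced the $O(1/\Upsilon^2)$ bound of [1] by an $O(\varkappa L\Delta/\Upsilon)$ bound that holds under arbitrary attacks. Exact stationarity for the uniform average is out of reach, but the attack can be confined to a reweighting of the normal clients, and we have determined the order of that reweighting.

The results assume exact gradients, and the constants restrict them to a small Byzantine fraction. Extending them to stochastic gradients and finding an efficient form of Step 2′ remain open. The instance in Theorem 3(b) is periodic in one coordinate, so we also leave open whether the factor $1/\delta$ is needed for coercive losses.

## Appendix A: Proof of Theorem 1

**Lemma 1.** In every iteration, each normal client satisfies
$$\|g_i-\nabla f_i(z^t)\|\le\xi/2.\tag{5}$$
Step 1 never removes a normal client, and it accepts at most $18(2\varkappa+1)L\Delta/\Upsilon$ moves. These claims hold for any scoring rule.

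*Proof.* Every move has length $h$. Assumption 2 therefore bounds the left side of (5) by $L\varkappa h\le\xi/2$. For any proposal $u$, smoothness gives
$$f_i(z^t+u)\le f_i(z^t)+\langle g_i,u\rangle+L\varkappa h^2+\tfrac12Lh^2=f_i(z^t)+\langle g_i,u\rangle+h\xi/2.$$
By induction, each retained normal client has $\ell_i\ge f_i(z^t)$ and $\ell_i'\ge f_i(z^t+u)\ge0$. It is thus never removed in Step 1.

Now consider $\sum_{i\in\mathcal A}\ell_i$, including the Byzantine ledgers. Initially this is the sum of the $M$ smallest reports, so it is at most $M\Delta$. All ledgers stay nonnegative, so removals do not increase the sum. An accepted move changes it by
$$-Mh\|\bar g\|+|\mathcal A|h\xi/2<-Mh\xi/2.$$
There are at most $2\Delta/(h\xi)=18(2\varkappa+1)L\Delta/\Upsilon$ such moves. ∎

**Lemma 2.** Problem (1) has a minimizer, and at any minimizer
$$\sum_{i\in\mathcal A}x_iy_iy_i^\top=I_V.\tag{6}$$
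Moreover, $0\le p_i\le1$ and $\sum_{i\in\mathcal A}p_i\le2r$.

*Proof.* We may assume $V\ne\{0\}$. The vectors $Pg_i$ span $V$, so the first term of $\Phi$ grows at least linearly in $\|X\|$, while $\ln\det X$ grows at most logarithmically. On each sublevel set, $X$ is therefore bounded and $\det X$ is bounded away from zero. Hence a minimizer exists.

By polar decomposition, it also minimizes $\Phi$ among all operators with positive determinant. For any operator $E$ on $V$, differentiating $\Phi((I+sE)X)$ at $s=0$ gives
$$\sum_i x_i\langle y_i,Ey_i\rangle=\operatorname{tr}E.$$
This is (6), and it implies $\sigma_i\le1$ and $\sum_i\sigma_i=\dim V\le r$. The outer products of the vectors $C^{-1/2}Pg_i$ also sum to $I_V$, so the same bounds hold for the $\tau_i$. ∎

At a checkpoint, before Step 3, write
$$\mathcal I=\mathcal A\cap\mathcal H,\qquad\mathcal D=\mathcal A\cap\mathcal B,\qquad b=\sum_{j\in\mathcal D}g_j.$$
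Call the checkpoint *good* if $\sum_{j\in\mathcal D}p_j\le1/4$.

**Lemma 3.** At a good checkpoint $z$, there are numbers $\theta_i$, $i\in\mathcal I$, with $|\theta_i|\le2/3$ and $\sum_i\theta_i^2\le4B/3$, such that
$$\Big\|\frac1M\sum_{i\in\mathcal I}(1+\theta_i)\nabla f_i(z)\Big\|\le3\xi+2\sqrt{\alpha\lambda_{k+1}(z)}.$$

*Proof.* If $C=0$, take $\theta=0$ and use (5). Otherwise we treat $V$ and its orthogonal complement separately.

*Inside $V$.* If $\|y_j\|>c$, then $\sigma_j=c\|y_j\|$. Thus $\|y_j\|\le c+\sigma_j/c$ for every $j$. The vector $\beta=\sum_{j\in\mathcal D}y_j=XPb$ therefore satisfies
$$\|\beta\|\le Bc+\frac1{4c}=\sqrt B.$$
The Byzantine terms in (6) have total trace at most $1/4$, so
$$Q:=\sum_{i\in\mathcal I}x_iy_iy_i^\top\succeq\tfrac34I_V.$$
Define $\theta_i=x_i\langle y_i,Q^{-1}\beta\rangle$. Since $x_i\|y_i\|\le c$ and $x_i\le1$,
$$|\theta_i|\le\tfrac43c\sqrt B=\tfrac23,\qquad\sum_{i\in\mathcal I}\theta_i^2\le\beta^\top Q^{-1}\beta\le\tfrac43B.$$
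Also $\sum_{i\in\mathcal I}\theta_iy_i=\beta$. As $X$ is invertible, the vector
$$e=\sum_{i\in\mathcal I}\theta_ig_i-b$$
satisfies $Pe=0$.

*Outside $V$.* If $\operatorname{rank}C\le r$, all retained gradients lie in $V$, and $e=0$.

Suppose instead that $\operatorname{rank}C>r$. The vector $e$ is a combination of the retained gradients whose squared coefficients sum to at most $4B/3+B$. The matrix with columns $(I-P)g_i$ has operator norm $\sqrt{\Lambda_{r+1}}$. Hence
$$\|e\|^2\le\tfrac73B\Lambda_{r+1}.\tag{7}$$

Since $\dim V=k+2$, there is a unit vector $v\in V$ orthogonal to $\nabla F(z)$ and to the top $k$ eigenvectors of $\Sigma(z)$. Cauchy–Schwarz gives $\langle g_j,v\rangle^2\le\tau_j\,v^\top Cv$. Because the checkpoint is good,
$$\sum_{i\in\mathcal I}\langle g_i,v\rangle^2\ge\tfrac34v^\top Cv\ge\tfrac34\Lambda_{r+1}.$$
On the other hand, the choice of $v$ gives $\sum_{i\in\mathcal H}\langle\nabla f_i(z),v\rangle^2\le M\lambda_{k+1}(z)$. By (5) and the triangle inequality,
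$$\sum_{i\in\mathcal I}\langle g_i,v\rangle^2\le M\big(\sqrt{\lambda_{k+1}(z)}+\xi/2\big)^2.$$
Substituting these bounds into (7) and using $28/9\le4$, we get
$$\|e\|/M\le2\sqrt\alpha\,\big(\sqrt{\lambda_{k+1}(z)}+\xi/2\big)\le2\sqrt{\alpha\lambda_{k+1}(z)}+\xi.$$

*Conclusion.* We have $\sum_{i\in\mathcal I}(1+\theta_i)g_i=M\bar g+e$ and $\|\bar g\|\le\xi$. By (5), replacing each $g_i$ with $\nabla f_i(z)$ changes this sum by at most $M\cdot\frac53\cdot\frac\xi2\le M\xi$. Adding the three bounds proves the lemma. ∎

*Proof of Theorem 1.* Each pass through the loop accepts a move, removes a client, or records a checkpoint. Each of these can happen only finitely often, so the algorithm stops, and Lemma 1 gives (2).

A client is scored only while $s_i<1$, and each score is at most $1$. The total Byzantine suspicion thus stays below $2B$. A checkpoint that is not good adds more than $1/4$ to this total. Fewer than $8B$ checkpoints are therefore not good.

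At most $B$ normal clients are excluded initially, and none is removed in Step 1. Each removal in Step 3 requires one unit of suspicion. By Lemma 2, at any checkpoint,
$$|\mathcal H\setminus\mathcal I|\le B+2r(J-1)\le B+16rB/\delta.$$
At a good checkpoint, take $w_i=1+\theta_i$ on $\mathcal I$ and $w_i=0$ elsewhere. Since $r\ge2$,
$$\sum_{i\in\mathcal H}(w_i-1)^2\le\tfrac73B+16rB/\delta\le m.$$
Lemma 3 now gives (3). Finally, $J\ge8B/\delta$ gives the last sentence of the theorem. ∎

## Appendix B: Proof of Theorem 2

We first show by induction that normal clients receive less than half of the total score each time Step 2′ assigns scores.

Suppose this has held so far. The total normal suspicion is then at most the total Byzantine suspicion, which is below $2B$. Including the initial exclusions, $|\mathcal H\setminus\mathcal I|\le3B$.

Let $(v,U)$ satisfy (4), and put $a_i^*=|\langle\nabla f_i(z^t),v\rangle|$. Assumption 3, applied to $\mathcal H\setminus\mathcal I$, gives $\sum_{\mathcal H}a_i^*\le\frac87\sum_{\mathcal I}a_i^*$. Applying it to $U\cap\mathcal H$ and using (5),
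$$\sum_{i\in U\cap\mathcal H}a_i\le\frac{8\gamma}7\Big(\sum_{i\in\mathcal I}a_i+\frac{M\xi}2\Big)+\frac{B\xi}2\le\frac{3\gamma}2\sum_{i\in\mathcal A}a_i+M\xi<\frac12\sum_{i\in U}a_i.$$
This completes the induction. Each scoring adds more than $1/2$ to the Byzantine suspicion, so there are fewer than $4B$ scorings. By Lemma 1, the algorithm stops within (2).

When it stops, (4) fails for $U=\mathcal D$ and every unit $v$. Since $1-3\gamma\ge5/8$, rearranging gives
$$\langle b,v\rangle\le5\gamma\sum_{i\in\mathcal I}|\langle g_i,v\rangle|+\tfrac{16}5M\xi\|v\|\qquad\text{for all }v.$$
The right side is the support function of the compact convex set
$$\Big\{\sum_{i\in\mathcal I}\theta_ig_i+e:\ |\theta_i|\le5\gamma,\ \|e\|\le\tfrac{16}5M\xi\Big\}.$$
So $b$ has such a representation. Set $w_i=1+\theta_i$ on $\mathcal I$ and $w_i=0$ elsewhere. Then $w\in\mathcal W_m$ and $\sum_{\mathcal I}w_ig_i=M\bar g-e$. Using (5) once more,
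$$\Gamma_m(\hat z)\le\xi+\tfrac{16}5\xi+\tfrac{13}{16}\xi\le6\xi=2\sqrt\Upsilon.\qquad∎$$

## Appendix C: Proof of Theorem 3

In both parts we assign losses to all $R$ clients and designate disjoint groups of $B$ clients. One group is Byzantine, but it follows the protocol with its assigned losses. The law of $\hat z$ thus does not depend on which group this is.

Put $\nu=\alpha/200$. Say that $z$ *serves* a group if $\Gamma_m(z)\le\nu$ when that group is Byzantine. By averaging over the groups, it suffices to show that every $z$ fails to serve the stated fraction of them.

We may assume that $z$ serves some group. Let $w$ be weights that witness this, extended by zero on that group. Since $m\le M/16$, every admissible weight vector has mean $\bar w\in[3/4,5/4]$ over the normal clients.

### Part (a)

For $j\le K$, give group $j$ the loss $\frac12\|z-e_j\|^2$. Give all other clients $\frac12\|z\|^2$. Then $\Sigma\preceq\alpha I$.

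Let $W_j$ be the total weight of group $j$. The $j$-th coordinate of the weighted gradient gives
$$|\bar wz_j-W_j/M|\le\nu.$$
A normal group with $W_j<B/2$ contributes more than $B/4$ to $\sum_i(w_i-1)^2$, so there are at most $K/4$ such groups. At least $K-1-K/4\ge K/2$ groups therefore have $W_j\ge B/2$, and hence $z_j\ge\frac45(\alpha/2-\nu)$.

If one of these groups is Byzantine, every normal gradient has $j$-th coordinate $z_j$. Then $\Gamma_m(z)\ge\frac34z_j>\nu$.

### Part (b)

*Construction.* Write $z=(u,y_1,\dots,y_K)$, ignoring any further coordinates. Choose smooth $q$-periodic functions $\varphi,\chi,\Psi$ with the following properties on $[-q/2,q/2]$:

- $0\le\varphi\le3$, $\varphi$ is supported in $[-1/4,1/4]$, and $\int\varphi=1$.
- $0\le\chi\le1$, $\chi$ is supported in $[-1/2,1/2]$, $\chi=1$ on $[-1/4,1/4]$, and $|\chi'|\le5$.
- $\Psi\ge0$ and $\Psi'=q\varphi-1$. This is possible because $q\varphi-1$ has mean zero.

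Index $qK$ groups by $(p,j)\in\mathbb Z_q\times\{1,\dots,K\}$. Give group $(p,j)$ the loss
$$\tfrac12\|y\|^2+12\Psi(u-p)+\chi(u-p)(1-\sin y_j).$$
Give all other clients $\frac12\|y\|^2$. These losses are nonnegative and have bounded Hessians.

Fix $z$, and let $p$ be an integer nearest to $u$, taken modulo $q$. For every other residue $p'$, the functions $\varphi$, $\chi$ and $\chi'$ vanish at $u-p'$. The $y$-gradient of a client thus differs from $y$ only if the client is in a group $(p,j)$, and then by a multiple of $e_j$ of size at most $1$. The $y$-block of $\Sigma$ is therefore at most $\alpha I$, and interlacing gives $\lambda_2\le\alpha$.

*The $u$-coordinate.* Let $W_j\le2B$ be the weight of group $(p,j)$, and let $W$ be the total weight of all groups. By Cauchy–Schwarz,
$$W\ge(qK-1)B-\sqrt{m\,qKB}\ge qKB/2.$$
The $u$-coordinate of $\sum_iw_i\nabla f_i(z)$ equals
$$12\Big(q\varphi(u-p)\sum_jW_j-W\Big)+\chi'(u-p)\sum_jW_j(1-\sin y_j).$$
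Its absolute value is at most $M\nu\le KB$, and its last term has absolute value at most $20KB$. Since $q\ge8$,
$$q\varphi(u-p)\sum_jW_j\ge qKB/2-2KB\ge qKB/4.$$
Thus $\varphi(u-p)>0$, which forces $\chi(u-p)=1$, and $\sum_jW_j\ge KB/12$. Because $W_j\le2B$, at least $K/48$ indices $j$ have $W_j\ge B/24$.

*The $y$-coordinates.* For each such $j$,
$$|\bar wy_j-(W_j/M)\cos y_j|\le\nu.$$
Since $\alpha\le1/8$, this gives $|y_j|\le\frac43(2\alpha+\nu)\le1$, so $\cos y_j\ge1/2$. It follows that $y_j\ge\frac45(\alpha/48-\nu)$.

If group $(p,j)$ is Byzantine, every normal gradient has $y_j$-coordinate equal to $y_j$. Then
$$\Gamma_m(z)\ge\tfrac34y_j\ge\tfrac35(\alpha/48-\nu)>\nu.$$
So $z$ fails to serve at least $K/48$ of the $qK$ groups. ∎
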